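# Local search in Gaussian weighted stochastic block model and planted dense subgraphs: Thresholds for a unique local maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandey and Kulkarni show that maximum likelihood fails in two Gaussian graph models by finding a *bad pair*: two vertices whose exchange improves on the true labeling. We ask the converse question. Must a labeling with no bad pair be the true one? For a planted dense subgraph on $\gamma n$ vertices with $\gamma\ge 1/3$, we prove that, with high probability, the likelihood has exactly one local maximum when $\gamma\,\mathrm{SNR}>1/2$ and more than one when $\gamma\,\mathrm{SNR}<1/2$. Exchanging bad pairs, in any order and from any start, achieves exact recovery down to the statistical threshold $\gamma\,\mathrm{SNR}=1$. A size condition is necessary: for small $\gamma$ there are about $\binom{n}{\gamma n}^{1/2}$ local maxima at every SNR.

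We then compare this with two symmetric communities. At every SNR that model has at least $e^{(1/(2\pi)-o(1))n}$ local maxima uncorrelated with the truth. Above its recovery threshold, removing them takes moves of order $n/\sqrt{\log n}$ simultaneous exchanges. So the statistically easier of the two models is the one in which local search can be trapped.

## 1 Introduction and related works

A basic way to improve a partition of a graph is to exchange two vertices whenever this raises the objective. Pandey and Kulkarni [PK] use such exchanges to locate the exact recovery threshold of the Gaussian weighted stochastic block model (GWSBM). They also show that the Gaussian weighted planted dense subgraph model (GWPDSM) is statistically harder. They examine exchanges only at the true labeling. We examine them at all labelings at once.

Local search for planted bisections has been analyzed from a random start, far above the recovery threshold [JS, CI]. Certain continuous relaxations have no spurious local optima down to the threshold [MABB, M]. Discrete Gaussian landscapes, by contrast, typically have exponentially many local optima [TE, BM, ADLO]. See [SGNS] for disordered ferromagnets, and [MW] for a recent general treatment of expected counts. We know of no earlier threshold for uniqueness of the local maximum of the discrete likelihood in a planted subgraph model.

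## 2 Gaussian weighted stochastic block model: description

The unknown labeling $\sigma^*$ is a *bisection*, meaning a vector in $\{\pm1\}^n$ with sum zero. The weights $A_{ij}$, $i<j$, are independent. They are $N(\mu_1,\tau^2)$ within a community and $N(\mu_2,\tau^2)$ across. For constants $\alpha>\beta$ and $\tau>0$, set
$$\mu_1=\alpha\sqrt{\tfrac{\log n}{n}},\quad \mu_2=\beta\sqrt{\tfrac{\log n}{n}},\quad \mathrm{SNR}=\frac{(\alpha-\beta)^2}{8\tau^2},\quad \Delta=\frac{\mu_1-\mu_2}{\tau}=\sqrt{\frac{8\,\mathrm{SNR}\log n}{n}}.$$

The maximum likelihood estimator (MLE) maximizes $\sum_{i\ne j}A_{ij}\sigma_i\sigma_j$ over bisections. We write *whp* for "with probability tending to one". If $\mathrm{SNR}>1$, the MLE is $\pm\sigma^*$ whp [PK].

A *swap* exchanges the labels of two differently labeled vertices. A bisection is *$r$-stable* if no bisection within $r$ swaps of it has larger likelihood.

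## 3 Gaussian weighted stochastic block model: results and proof sketch

Without a planted signal, [DGZ] and [MSS] proved that there are partitions in which nearly every vertex prefers its own side by a margin of order $\sqrt n$. The next theorem carries that phenomenon to the planted model. It is the point of comparison for our main results in Section 5.

**Theorem 1 (Traps at every SNR).** *Fix $\mathrm{SNR}>0$ and $\varepsilon>0$. There is $c>0$ such that whp at least $e^{(1/(2\pi)-\varepsilon)n}$ bisections $\sigma$ are $(cn/\sqrt{\log n})$-stable and satisfy $|\langle\sigma,\sigma^*\rangle|\le3n^{2/3}$.*

*If $\mathrm{SNR}>1$, there is $C$ such that whp the only $(Cn/\sqrt{\log n})$-stable bisections are $\pm\sigma^*$.*

At a bisection orthogonal to $\sigma^*$, making $r$ swaps gains only $O(\Delta r^2)$ from the signal. If all margins are of order $\sqrt n$, these swaps lose order $r\sqrt n$ from the noise. We find such bisections by the second moment method, as [DGZ, MSS] do. We fix the average margin at a value for which the key inequality can be checked by hand.

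## 4 Gaussian weighted planted dense subgraph model: description

Fix $\gamma\in(0,1)$ and let $K=\gamma n$. The weights are now $N(\mu_1,\tau^2)$ inside an unknown $K$-set $C^*$ and $N(\mu_2,\tau^2)$ elsewhere. The MLE maximizes $F(S)=\sum_{i<j,\ i,j\in S}A_{ij}$ over $K$-sets $S$. Put
$$s=\gamma\,\mathrm{SNR}.$$
In [PK], exact recovery is shown to be possible for $s>1$ and impossible for $s<3/4$. By [HWX], it is impossible for all $s<1$.

A pair $i\in S$, $j\notin S$ is *bad* for $S$ if replacing $i$ by $j$ increases $F$. A $K$-set is *stable* if it has no bad pair. Let $N$ be the number of stable sets. The MLE is stable, so $N\ge1$.

## 5 Gaussian weighted planted dense subgraphs: results and proof sketch

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. For $\gamma\le1/2$ and $m=(1-\gamma)/\gamma$, define
$$\Sigma(\gamma)=m\log m-(m-1)\log(m-1)+\max_{x,t}\Big\{\log Q(x)+m\log\Phi(x+t)-\frac{t^2}2\Big\}.$$
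Lemma 8 shows that $\Sigma$ is strictly decreasing and has a unique zero $\gamma_*<1/3$. Numerically, $\gamma_*\approx0.307$.

For small $\gamma$ and the weaker signal $\Delta\asymp n^{-1/2}$, [GJS] found a range of parameters in which $F$ has an overlap gap that obstructs local algorithms. For large communities at the exact recovery scale, we establish the following.

**Theorem 2 (Sharp threshold for a unique local maximum).** *Let $\gamma_*<\gamma<1$ and $\varepsilon>0$.*

*(a) If $s>1/2$, then $N=1$ whp.*

*(b) If $s<1/2$, then whp $2\le N\le\exp(n^{1-2s+\varepsilon})$, and every stable set misses at most $n^{1-s+\varepsilon}$ vertices of $C^*$.*

For (a), we rewrite the expected number of stable sets in terms of independent vertex scores. Exactly one set consists of the $K$ highest scores. Comparison with this fact shows that the expectation, restricted to a typical event, is at most $1+o(1)$. Since $N\ge1$, no second moment is needed.

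For (b), we maximize $F(S)+F(S')$ plus a small reward for the distance between $S$ and $S'$. One translation of the Gaussian weights shows that the two optimal sets differ. A second translation shows that both are exactly stable for $F$.

**Theorem 3 (Swaps achieve exact recovery from every start).** *Let $\gamma_*<\gamma<1$ and $s>1$. Whp, every maximal sequence of improving swaps, from every initial set, ends at $C^*$. Always taking the best swap needs $O(n\sqrt{\log n})$ swaps. If $s<1$, then $C^*$ is whp not stable.*

For fixed $k$, the number of locally optimal $k\times k$ submatrices of a pure noise matrix is roughly the square root of the number of all such submatrices [BDN]. Local optima disjoint from a planted clique appear in [GJX]. Both phenomena occur here at linear size, whatever the SNR.

**Theorem 4 (Traps for small communities).** *Fix any $\mathrm{SNR}>0$.*

*(a) If $\gamma<\gamma_*$, then $\mathbb EN\ge e^{(\Sigma(\gamma)-o(1))K}$, and $N\le e^{(\Sigma(\gamma)+o(1))K}$ whp.*

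*(b) For each $\varepsilon>0$ there is $\gamma_0>0$, independent of the SNR, such that for $\gamma<\gamma_0$, whp*
$$\binom nK^{1/2-\varepsilon}\le N\le\binom nK^{1/2+\varepsilon}.$$
*The lower bound holds even if only stable sets disjoint from $C^*$ are counted.*

For (b), we first construct many well separated sets that are stable within $[n]\setminus C^*$. Each planted vertex then imposes one random half-space constraint, and we show that many sets survive all $K$ constraints.

## 6 A comparison of local search in two models and conclusion

Take $\gamma=1/2$ and $\mathrm{SNR}>2$, so that exact recovery is possible in both models. In the GWPDSM, having no bad pair characterizes the truth. In the GWSBM, exponentially many uninformative bisections have no bad pair, and only moves of order $n/\sqrt{\log n}$ remove them all. For local search from an arbitrary start, the ordering of the two models found in [PK] is reversed.

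Two gaps remain. Our $\gamma_0$ is not explicit, and between $\gamma_0$ and $\gamma_*$ we obtain traps only in expectation. We therefore do not claim that $\gamma_*$ is the critical size for typical instances. For $s<1/2$, we do not determine the typical order of $N$.

## 7 Organization

Section 8 proves Theorem 1, and Section 9 proves Theorems 2–4. We first collect the tools they share.

Let $W=(G+G^\top)/\sqrt2$, where $G$ has independent standard normal entries. Off the diagonal, $W$ is the standardized noise. Its diagonal is auxiliary. Write $\nu=\sqrt{2/\pi}$.

Comparing covariances shows that, for a fixed vector $x$,
$$Wx\overset d=\|x\|\,z+z_0\,x, \tag{1}$$
where $z_0,z_1,\dots,z_n$ are independent standard normals. This representation underlies the calculations in [TE, BM, ADLO].

Let $\mathcal G$ be the event that $\max|W_{ij}|\le\log n$ and that
$$|x^\top Wx|\le4r^{3/2}\sqrt{\log(2en/r)} \tag{2}$$
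for every $x\in\{0,\pm1\}^n$ with $r\ge1$ nonzero entries. There are at most $(2en/r)^r$ such vectors, and $x^\top Wx\sim N(0,2r^2)$. Hence $\mathcal G$ holds whp.

The next lemma is Frieze's method [F] of strengthening a weak second moment bound.

**Lemma 5.** *Consider finitely many vectors $x$ of norm $R$, each with a closed set $B_x$. Suppose that, with probability at least $e^{-u}$, at least $M$ of them satisfy $Wx\in B_x$. Then, with probability at least $1-e^{-u}$, at least $M$ of them satisfy $\operatorname{dist}(Wx,B_x)\le4R\sqrt u$.*

*Proof.* The $\lceil M\rceil$-th smallest distance is a $\sqrt2R$-Lipschitz function of $G$. It vanishes with probability at least $e^{-u}$, so Gaussian concentration bounds its mean by $2R\sqrt u$. Now apply concentration to the upper tail. ∎

## 8 Gaussian weighted stochastic block model

On bisections, the likelihood is an increasing function of
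$$f(\sigma)=\tfrac\Delta2\langle\sigma,\sigma^*\rangle^2+\sigma^\top W\sigma.$$

### 8.1 First step: the first moment method

Fix a small $\kappa>0$, and define the margins $y_i(\sigma)=\sigma_i(W\sigma)_i/\sqrt n$. Let $E_\sigma$ be the event that all margins are at least $\kappa$ and that their average is within $n^{-1/2}$ of $\kappa+\nu$. Let $Z$ count the bisections with $|\langle\sigma,\sigma^*\rangle|\le2$ for which $E_\sigma$ holds. There are $2^nn^{-O(1)}$ candidates.

Put $\Gamma(x)=(x^2-2\kappa x-\kappa^2)/4$, and let $J$ be the all-ones matrix. A direct computation of densities gives the following fact.

> (∗) If $U\sim N(0,aI+J/n)$ in $\mathbb R^{an}$, then the law of $U-\kappa\mathbf 1$ has density $2^{-1/2}e^{n\Gamma(x)}$ with respect to $N(0,aI)$, where $x$ is the average of the coordinates.

By (1), $y(\sigma)\sim N(0,I+J/n)$. A half-normal variable has mean $\nu$. So (∗) and the central limit theorem give
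$$\mathbb EZ=e^{n\Gamma(\nu)+O(\sqrt n)},\qquad \Gamma(\nu)=\tfrac1{2\pi}-O(\kappa).$$

### 8.2 Second step: the second moment method

For $\xi\in(-1,1)$, define
$$q=\sin\frac{\pi\xi}2,\qquad a_{1,2}=\frac{1\pm q}2,\qquad b_{1,2}=\nu\,\frac{1\pm q}{1\pm\xi},$$
$$T(\xi)=\frac{b_1^2+b_2^2}2-\kappa(b_1+b_2)-\frac{(2a_1b_1+2a_2b_2-\nu-\kappa)^2}{2(1+q^2)}.$$

**Lemma 6.** *If $\kappa$ is small enough, then $T(\xi)\le T(0)=2\Gamma(\nu)$ for all $\xi$.*

*Proof.* Put $X=\xi^2$ and write $q/\xi=1+c(1-X)$. The function
$$X\mapsto \frac q\xi=\frac\pi2\int_0^1\cos\Big(\frac{\pi u\sqrt X}2\Big)\,du$$
is convex on $[0,1]$. It equals $\pi/2$ at $0$, and it has value $1$ and slope $-1/2$ at $1$. Hence $1/2\le c\le\pi/2-1$.

Set $P=4c-2c^2(1+X)\ge0$, $H=(q/\xi)^2\ge1$ and $\chi=c^2X(1-X)$. Substitution gives
$$b_1+b_2=2\nu(1-cX),\qquad b_1^2+b_2^2=\nu^2(2-XP),\qquad a_1b_1+a_2b_2=\nu(1+\chi).$$
For $\kappa=0$ it follows that
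$$\frac{2(1+q^2)}{\nu^2}\big(T(\xi)-T(0)\big)=(1-XP)(1+XH)-(1+2\chi)^2\le X\big[H-(1+X)P-4c^2(1-X)\big].$$

For fixed $c$, the bracket is a convex quadratic in $X$. Its values at $X=0$ and $X=1$ are $1-2c-c^2$ and $1-8c(1-c)$, and both are at most $-1/4$. Thus $T(\xi)-T(0)\le-\nu^2X/16$ when $\kappa=0$. By the three identities above, the terms involving $\kappa$ change this difference by $O(\kappa X)$. ∎

**Lemma 7.** $\mathbb EZ^2\le e^{O(\sqrt n)}(\mathbb EZ)^2$.

*Proof.* Pairs with $\sigma'=\pm\sigma$ contribute $2\mathbb EZ$. For any other pair, let $q=\langle\sigma,\sigma'\rangle/n$. Split the vertices into the part where $\sigma$ and $\sigma'$ agree, of size $a_1n$, and the part where they disagree, of size $a_2n$.

Write $y(\sigma)=u+v$, where $u_i$ comes from the part containing $i$ and $v_i$ comes from the other part. Then $y(\sigma')=u-v$. The vector $v$ and the two parts of $u$ are mutually independent. On $E_\sigma\cap E_{\sigma'}$, we have $|v_i|\le u_i-\kappa$ for all $i$, and the average of $u$ is within $n^{-1/2}$ of $\kappa+\nu$.

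*Making the coordinates of $v$ independent.* The entries of $v$ are the row and column sums of a rectangular Gaussian block. Let $v^\circ$ be $v$ centered within each part. It is independent of $v-v^\circ$. By Anderson's inequality, replacing $v$ by $v^\circ$ can only increase the probability of a symmetric box.

Adding to each part of $v^\circ$ a suitable independent Gaussian constant, of variance at most one, produces a vector $\tilde v$ with independent coordinates. These have variance $a_2$ on the first part and $a_1$ on the second. Both constants are at most $1/n$ in absolute value with probability $\Omega(n^{-2})$. At the cost of a factor $O(n^2)$, we may therefore replace $v$ by $\tilde v$ and $\kappa$ by $\kappa-1/n$. The change in $\kappa$ alters the exponents below by $O(1)$, and we suppress it.

*Making the coordinates of $u$ independent.* Apply (∗) to each part. The coordinates of $u'=u-\kappa\mathbf 1$ become independent, with variance $a_k$ on part $k$. We acquire a weight at most $e^{n\Gamma(x_1)+n\Gamma(x_2)}$, where $x_k$ is the average of $u'$ on part $k$.

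*The wedge constraints.* The constraint $u_i'\ge|\tilde v_i|$ confines a planar standard Gaussian to a wedge of probability $(1\pm\xi)/4$, with the sign depending on the part. In polar coordinates, the conditional mean of $u_i'$ is seen to be $b_k$.

A standard Gaussian conditioned on a convex set has 1-sub-Gaussian centered coordinates, by the Brascamp–Lieb inequality. So, given the wedge constraints, the variables $x_k-b_k$ are independent and sub-Gaussian with variance proxy $1/n$. Since $e^{nx^2/4}$ is a mixture of exponentials in $x$, for every real $c$ we get
$$\mathbb E\big[e^{n(x_k^2/4-cx_k)}\mid\text{wedges}\big]\le\sqrt2\,e^{n((b_k-c)^2-b_k^2/2)}.$$

Bound the indicator of the constraint on the average by $e^{n\mu(\nu-a_1x_1-a_2x_2)+O(\sqrt n)}$, where $\mu$ is bounded. The conditional expectation of the weight is then at most
$$\exp\Big(n\Big[\mu\nu-\frac{\kappa^2}2+\sum_{k=1}^2\Big(\big(b_k-\tfrac\kappa2-\mu a_k\big)^2-\frac{b_k^2}2\Big)\Big]+O(\sqrt n)\Big).$$
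The choice $\mu=(2a_1b_1+2a_2b_2-\nu-\kappa)/(1+q^2)$ makes the square bracket equal to $T(\xi)$.

Finally, the number of pairs with overlap $q$, times the probability of the wedges, is at most
$$2^n\binom n{a_1n}\Big(\frac{1+\xi}4\Big)^{a_1n}\Big(\frac{1-\xi}4\Big)^{a_2n}\le1.$$
Sum over $q$ and apply Lemma 6. ∎

### 8.3 The proof of Theorem 1

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability $e^{-O(\sqrt n)}$. By Lemma 5, whp at least $\mathbb EZ/2$ candidates $\sigma$ have $W\sigma$ within distance $O(n^{3/4})$ of the set $\{y:\sigma_iy_i\ge\kappa\sqrt n\text{ for all }i\}$.

Let $\sigma'$ differ from such a $\sigma$ in $r$ coordinates. On $\mathcal G$,
$$f(\sigma')-f(\sigma)\le-4\kappa r\sqrt n+O(\sqrt r\,n^{3/4})+16r^{3/2}\sqrt{\log(2en/r)}+8\Delta r^2.$$
This is negative for $n^{2/3}\le r\le r_0:=\kappa\sqrt n/(8\Delta)$.

So the best bisection within Hamming distance $r_0$ of $\sigma$ lies within distance $n^{2/3}$ of $\sigma$. It is $(r_0/4)$-stable and has the required overlap with $\sigma^*$. Each bisection arises in this way from $e^{o(n)}$ choices of $\sigma$. Taking $\kappa$ small proves the first claim.

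For the second claim, let $r=\lceil17\sqrt n/\Delta\rceil$. Whp $\|W\|\le3\sqrt n$ and the MLE is $\pm\sigma^*$. Take $\sigma\ne\pm\sigma^*$. We may assume $\langle\sigma,\sigma^*\rangle=n-4\ell\ge0$, so that $\sigma$ has $\ell$ wrong vertices on each side.

If $\ell\le r$, move to $\sigma^*$. Otherwise, flip on each side the $r$ wrong vertices with the smallest values of $\sigma_i(W\sigma)_i$. These values average at most $\|W\sigma\|/\sqrt\ell\le3n/\sqrt\ell$. Hence $f$ increases by at least
$$4\Delta r(n-4\ell+2r)-48rn/\sqrt\ell.$$
For $\ell\ge n/8$, this is positive by the choice of $r$. For $r<\ell<n/8$, it is positive because $\Delta^2r\to\infty$. ∎

## 9 Gaussian weighted planted dense subgraph model

After an affine change of the weights, $A=\Delta\zeta\zeta^\top+W$ with $\zeta=\mathbf 1_{C^*}$. Write $h(S)=A\mathbf 1_S$ and $d(S,T)=|S\setminus T|$. For $x=\mathbf 1_T-\mathbf 1_S$,
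$$F(T)-F(S)=\langle x,h(S)\rangle+\tfrac12x^\top Ax-\tfrac12\sum_vx_vA_{vv}. \tag{3}$$
In particular, if $\max|W_{ij}|\le\log n$, the gain in $F$ from replacing $i$ by $j$ satisfies
$$|\mathrm{gain}(i,j)-(h_j-h_i)|\le3\log n. \tag{4}$$

Let $\ell=d(S,C^*)$, $D=\Delta\sqrt K=\sqrt{8s\log n}$ and $D_\ell=(1-\ell/K)D$. By (1),
$$h(S)/\sqrt K\overset d=D_\ell\,\zeta+z+(z_0/\sqrt K)\,\mathbf 1_S. \tag{5}$$

### 9.1 The function $\Sigma$

**Lemma 8.** *The function $\Sigma$ is strictly decreasing, $\Sigma(1/3)<0$, and $\Sigma(\gamma)\sim\frac12\log(1/\gamma)$ as $\gamma\to0$.*

*Proof.* The function being maximized is strictly concave and tends to $-\infty$ at infinity. At its maximizer, with $\theta=x+t$,
$$t=m\,\phi(\theta)/\Phi(\theta)=\phi(x)/Q(x).$$
So $\theta>x$. Since $\phi/Q$ is increasing, $mQ(\theta)<\Phi(\theta)$, which means $\Phi(\theta)>m/(m+1)$. Therefore
$$\frac{d\Sigma}{dm}=\log\frac m{m-1}+\log\Phi(\theta)>0.$$

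The tangent bound $\log Q(x)\le-\log2-\nu x$ gives
$$\Sigma(1/3)\le\log2+\tfrac1\pi+\max_\theta\{2\log\Phi(\theta)-\nu\theta\}.$$
At $\theta=0.7$, the concave function in braces is below $-1.11$ and has slope in $(0,0.03)$. At $\theta=0.8$ its slope is negative. Its maximum is thus below $-1.10$, while $\log2+1/\pi<1.02$.

Finally, let $\Lambda=\log(1/\gamma)$. The first two terms of $\Sigma$ sum to $\Lambda+O(1)$. The choice $x=t=\sqrt{\Lambda/2}$ gives the lower bound on $\Sigma$.

For the upper bound, if $\theta\le\sqrt{2(1-\varepsilon)\Lambda}$, then $m\log\Phi(\theta)\le-\Lambda$ for small $\gamma$. Otherwise $\log Q(x)-t^2/2\le-(x_+^2+t^2)/2\le-\theta^2/4\le-(1-\varepsilon)\Lambda/2$. ∎

### 9.2 Uniqueness: the first moment method

Call $S$ *$\omega$-sorted* if $\max_{j\notin S}h_j\le\min_{i\in S}h_i+\omega\sqrt K$. On $\mathcal G$, every stable set is $\omega_n$-sorted, where $\omega_n=3\log n/\sqrt K$. We count sorted sets in three ranges of $\ell$.

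**Lemma 9 (Far sets).** *Let $\gamma\le1/2$ and $\varepsilon>0$. For small enough constants $\eta,\omega>0$, the expected number of $\omega$-sorted sets with $\ell\ge(1-\eta)K$ is at most $e^{(\Sigma(\gamma)+\varepsilon)K}$. For $\gamma>1/2$ and small $\eta$, this range is empty.*

*Proof.* The last claim follows from $\ell\le n-K$. For the first, use (5) and put $t=z_0/\sqrt K$ and $x=\min_{i\in S\setminus C^*}z_i$. If $S$ is sorted, then $z_j\le x+t+\omega$ for all $j\notin S$. This has probability
$$\mathbb E_t\int\ell\,\phi(x)\,Q(x)^{\ell-1}\,\Phi(x+t+\omega)^{n-K}\,dx\le K\eta^{-1/2}e^{(1-2\eta)K\Psi(\omega)},$$
where $\Psi(\omega)=\max_{x,t}\{\log Q(x)+m\log\Phi(x+t+\omega)-t^2/2\}$. To obtain the bound, keep the factor $\phi(x)e^{-\eta Kt^2/2}$ for integration and maximize the rest.

The function $\Psi$ is finite and concave, hence continuous. The number of sets in this range is at most $\exp\big(K[m\log m-(m-1)\log(m-1)+o_\eta(1)]\big)$. ∎

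**Lemma 10 (Intermediate sets).** *Fix $\eta>0$ and $0<s_2<s$. The expected number of $1$-sorted sets with $n^{1-s_2}<\ell\le(1-\eta)K$ is $o(1)$.*

*Proof.* Consider the average of $h/\sqrt K$ over $C^*\setminus S$ minus its average over $S\setminus C^*$. By (5), this is $N(D_\ell,\,2/\ell+1/K)$. For a $1$-sorted set it is at most $1$, an event of probability at most
$$\exp\Big(-\frac{\ell(D_\ell-1)^2}{4+2\ell/K}\Big).$$

For $\ell\le\varepsilon K$, this is at most $n^{-(2s-O(\varepsilon))\ell}$. There are at most $(en/\ell)^{2\ell}\le(en^{s_2})^{2\ell}$ sets, so these terms sum to $o(1)$ when $\varepsilon$ is small. For $\ell>\varepsilon K$, the probability is $e^{-\Omega(n\log n)}$, and there are at most $2^n$ sets. ∎

**Lemma 11 (Near sets).** *Fix $0<s_1<s_2<\min(s,1)$. Put $\ell_0=n^{1-s_2}$ and $\rho=n^{1-s_1}/\sqrt K$. The expected number of $\omega_n$-sorted sets with $\ell\le\ell_0$ is at most*
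$$\mathbb E\exp\big(\rho\,(|z_0|+\Delta\ell_0+3\log n)\big)+o(1).$$

*Proof.* Let $X=D\zeta+z$ and $t=(|z_0|+\Delta\ell_0+3\log n)/\sqrt K$. Neither depends on $S$. By (5), the probability that $S$ is sorted is at most
$$\mathbb P\Big[\max_{j\notin S}X_j\le\theta_S+t\Big]=\mathbb E\prod_{j\notin S}\Phi(\theta_S+t-D\zeta_j),\qquad\text{where }\theta_S=\min_{i\in S}X_i.$$

Put $\theta_0=\sqrt{2s_1\log n}$. The contribution from $\theta_S<\theta_0$ is at most
$$\mathbb P[t>1]+\Phi(\theta_0+1)^{n-K-\ell_0}=\exp(-n^{1-s_1-o(1)}).$$
This is negligible after summing over the $\exp(n^{1-s_2+o(1)})$ near sets.

Now suppose $\theta_S\ge\theta_0$. The derivative $\lambda=\phi/\Phi$ of $\log\Phi$ is decreasing, and $\lambda(-D)\le D+1$. Hence
$$\sum_{j\notin S}\lambda(\theta_S-D\zeta_j)\le n\lambda(\theta_0)+\ell_0(D+1)\le n^{1-s_1}.$$
The product is therefore at most $e^{tn^{1-s_1}}$ times its value at $t=0$.

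At $t=0$, the expectation of the product is the probability that $S$ indexes the $K$ largest coordinates of $X$. These probabilities sum to at most one. Since $t$ is independent of $X$, the lemma follows. ∎

**Proof of Theorem 2(a) and of the upper bounds.** Let $\gamma>\gamma_*$ and $s>1/2$, and choose $s_1>1/2$. By Lemmas 9–11, $\mathbb E[N\mathbf 1_{\mathcal G}]\le1+o(1)$. Since $N\ge1$,
$$\mathbb P[\{N\ge2\}\cap\mathcal G]\le\mathbb E[(N-1)\mathbf 1_{\mathcal G}]=o(1).$$

For $s\le1/2$, the bound in Lemma 11 is $\exp(O(n^{1-2s_1}))$. Take $s_1$ close to $s$ and apply Markov's inequality. This gives the upper bounds in Theorem 2(b) and Theorem 4(a). Lemma 8 then gives the upper bound in Theorem 4(b). ∎

**Lemma 12.** *If $s<s'<1$, then whp $C^*$ has a bad pair and $\max F\ge F(C^*)+n^{1-s'}\sqrt K$.*

*Proof.* Apply (5) to $C^*$, and note that $Q(D/2+2)=n^{-s-o(1)}$. Let $r=\lceil n^{1-s'}\rceil$. Whp there are $r$ planted vertices with $h_i/\sqrt K\le D/2-1$ and $r$ other vertices with $h_j/\sqrt K\ge D/2+1$. Each such pair is bad, by (4). By (2) and (3), exchanging all of them gains at least $2r\sqrt K-O(r^{3/2}\log n)\ge r\sqrt K$. ∎

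**Proof of Theorem 3.** Take $1<s_2<s$ in Lemma 10. Together with Lemma 9, this shows that for some constant $\omega>0$, whp no set $S\ne C^*$ is $\omega$-sorted. By (4), every such set has a swap that gains at least $\omega\sqrt K/2$. On $\mathcal G$, the range of $F$ is $O(n^{3/2}\sqrt{\log n})$, which bounds the number of best swaps. The last claim is contained in Lemma 12. ∎

### 9.3 Non-uniqueness: two repelling copies

We now prove that $N\ge2$ whp when $s<1/2$. The argument works for every $\gamma\in(0,1)$. Rewarding distance is borrowed from numerical studies of spin glasses [PY]. Translating the weights to rule out near ties is in the spirit of [BV].

Let $\delta=\log^{-10}n$, and let $\{S,S'\}$ maximize
$$F(S)+F(S')+\delta\,d(S,S').$$
This pair is almost surely unique, because the off-diagonal part of $\mathbf 1_S\mathbf 1_S^\top+\mathbf 1_{S'}\mathbf 1_{S'}^\top$ determines it. Indeed, the row sums give $S\cap S'$ and $S\triangle S'$, and the entries give the split of $S\triangle S'$.

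Write $w(U)=\sum_{i<j,\ i,j\in U}W_{ij}$ and $w(U,U')=\sum_{i\in U,\,j\in U'}W_{ij}$.

**Lemma 13 (The copies separate).** *Whp $d(S,S')\ge2$.*

*Proof.* Fix $s<s'<1/2$, put $u=n^{1-s'}\sqrt K/2$, and let $\hat S$ be the MLE. No set receives more signal than $C^*$, and $w(C^*)$ has standard deviation $O(n)=o(u)$. So Lemma 12 gives $w(\hat S)\ge u$ whp.

If $d(S,S')\le1$, comparison with the pair $\{\hat S,T\}$ gives $F(T)\le F(\hat S)-\delta\,(d(\hat S,T)-1)$ for every $T$. It therefore suffices to bound the total probability, over $K$-sets $U$, of the events
$$\mathcal R_U=\Big\{w(U)\ge u,\ \text{ and }\ F(T)\le F(U)-\tfrac\delta2\,d(U,T)\text{ whenever }d(U,T)\ge2\Big\}.$$

Subtract $\delta/(3K)$ from every weight inside $U$. This raises $F(T)-F(U)$ by at most $\delta\,d(U,T)/3$. The translation therefore maps $\mathcal R_U$ into the event $d(\hat S,U)\le1$. On $\mathcal R_U$, it multiplies the Gaussian density by at least $e^{\delta u/(3K)-1}$. Hence
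$$\sum_U\mathbb P[\mathcal R_U]\le e^{1-\delta u/(3K)}\sum_U\mathbb P[d(\hat S,U)\le1]\le n^2e^{1-\delta u/(3K)}\to0.\qquad∎$$

The next lemma will show that few vertices can be nearly indifferent between the two sides. It is a form of the pseudogap argument of [PP]. Put $k=\lceil\log^3n\rceil$ and $p=\lceil\log^8n\rceil$.

**Lemma 14.** *Whp, any two disjoint $p$-sets $I$ and $J$ contain $k$-sets $I'\subset I$ and $J'\subset J$ with $w(I')+w(J')-w(I',J')\ge k^{3/2}/2$.*

*Proof.* On $\mathcal G$, every set of at least $p/10$ vertices contains a $k$-set with $w\ge-k$. Indeed, by (2), the average of $w$ over its $k$-subsets is at least $-O(k^2\sqrt{\log n/p})=-o(k)$.

Fix $I$ and $J$. Using only the weights inside $J$, greedily extract disjoint $k$-sets $J'$ with $w(J')\ge-k$. On $\mathcal G$, this yields at least $p/(2k)$ blocks. Given the weights inside $J$, the sums $w(\{i\},J')$ over $i\in I$ and over these blocks are independent $N(0,k)$ variables.

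Call a block good if at least $p/10$ of its sums are at most $-\sqrt k$. Since $Q(1)>1/10$, the probability that all the blocks fail is $e^{-\Omega(p^2/k)}=o(n^{-2p})$. So whp every pair $I,J$ has a good block $J'$. Among the corresponding $p/10$ vertices of $I$, choose $I'$ with $w(I')\ge-k$. The total is at least $k^{3/2}-2k$. ∎

**Lemma 15 (The copies are stable).** *Whp neither $S$ nor $S'$ has a bad pair.*

*Proof.* By the optimality of the pair,
$$F(T)\le F(S)+\delta\,d(S,T)\quad\text{for all }T. \tag{6}$$
Moreover, an improving swap of $S$ must decrease $d(S,S')$. So both of its vertices lie in $R=S\triangle S'$.

For $v\in R$, let $Y_v$ be the largest gain of a swap of $S$ that involves $v$ and lies inside $R$. Call $v$ *soft* if $Y_v\ge-1$. Call it *exposed* if it is soft and its side of $R$, either $S\setminus S'$ or $S'\setminus S$, has at most $p$ soft vertices. At most $2p$ vertices are exposed.

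*Every bad pair contains an exposed vertex.* Assume $\mathcal G$ and the conclusion of Lemma 14. If the claim fails, there are $p$-sets $I\subset S\setminus S'$ and $J\subset S'\setminus S$ of soft vertices.

For $i\in I$ and $j\in J$, choose swaps $(i,j')$ and $(i',j)$ with gains at least $-1$. The swap $(i',j')$ gains at most $\delta$. Applying (4) to these three swaps gives $h_j-h_i\ge-10\log n$. By (3), exchanging the sets $I'$ and $J'$ of Lemma 14 then gains at least $k^{3/2}/2-O(k\log n)>\delta k$. This contradicts (6).

*An exposed vertex is unlikely to lie in a bad pair.* Fix an ordered pair $(S,S')$ with $|R|\ge4$, and fix $v\in R$. Let $\mathcal E$ be the event that this pair is optimal and $v$ is exposed. Let
$$\mathcal B=\mathcal E\cap\{0<Y_v\le\delta\}\cap\{\max|W_{ij}|\le\log n\}.$$

For a $K$-set $T$, let $\psi(T)$ be the fraction of vertices $y\in R\setminus\{v\}$ such that $T$ separates $v$ from $y$ if and only if $S$ does. Then $\psi\le1$ and $\psi(S)=\psi(S')=1$.

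Write $x=\mathbf 1_T$. The indicator that $T$ separates $v$ from $y$ is $x_v+x_y-2x_vx_y$. On $K$-sets, $x_i=\sum_{j\ne i}x_ix_j/(K-1)$. Hence
$$\psi(T)=\text{const}+\sum_{i<j}B_{ij}x_ix_j,\qquad\text{with }\sum_{i<j}|B_{ij}|=O(1).$$

Translate the weights by $uB$, where $0\le u\le1/\log n$. This adds $u\psi$ to $F$, up to a constant. On $\mathcal B$ it has the following effects:

- The Gaussian density changes by a bounded factor.
- The pair remains optimal, and no swap gain of $S$ increases.
- $Y_v$ decreases by exactly $u\,(1-1/(|R|-1))$, which lies in $[2u/3,u]$. In particular, $v$ remains exposed.

The translates of $\mathcal B$ for $u=0,2\delta,4\delta,\ldots$ up to $1/\log n$ are therefore disjoint subsets of $\mathcal E$. It follows that $\mathbb P[\mathcal B]=O(\delta\log n)\,\mathbb P[\mathcal E]$.

Almost surely, at most $4p$ of the events $\mathcal E$ occur. Summing over $(S,S',v)$, the probability that some $\mathcal B$ occurs is $O(\delta p\log n)=o(1)$. Lemma 13 excludes $|R|<4$. ∎

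Lemmas 13 and 15 give two distinct stable sets. This completes the proof of Theorem 2.

### 9.4 Small communities

**Proof of the lower bound in Theorem 4(a).** Let $(x,t)$ attain the maximum in $\Sigma(\gamma)$, and take $S$ disjoint from $C^*$. In (5), impose
$$z_i\ge x\ \ (i\in S),\qquad z_j\le x+t\ \ (j\notin S),\qquad 0\le z_0-(t+\omega_n)\sqrt K\le1.$$
This has probability $e^{(\Psi(0)-o(1))K}$, and the same holds if we also require $\|W\mathbf 1_S\|_\infty\le\sqrt K\log n$. It forces $h_i\ge h_j+3\log n$ for all $i\in S$ and $j\notin S$.

Given $W\mathbf 1_S=y$, each entry of $W$ is Gaussian, with variance at most $2$ and absolute mean at most $3\|y\|_\infty/K$. So $\max|W_{ij}|\le\log n$ with conditional probability $1-o(1)$, and then $S$ is stable by (4). Sum over the $\binom{n-K}K$ choices of $S$. ∎

**Proof of the lower bound in Theorem 4(b).** In this proof, $C$ denotes an absolute constant. Fix a small $\kappa>0$, put $\eta=\kappa^3$, and then take $\gamma$ small. Set
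$$\Lambda=\log(1/\gamma),\qquad \theta=\sqrt{2\Lambda},\qquad a=(1+\kappa)\theta,\qquad V=[n]\setminus C^*.$$
The first two steps use only the weights inside $V$.

*First step: sets with a gap.* Let $Z$ count the $K$-sets $S\subset V$ with $h_i\ge a\sqrt K$ on $S$ and $h_j\le\theta\sqrt K$ on $V\setminus S$. By (5),
$$\mathbb EZ\ge\binom{n-K}K\,Q(a\sqrt K/2)\,Q(a/2)^K\,\Phi(\theta)^n\ge M:=e^{K(\Lambda-a^2/4-C\log\Lambda)}.$$

There are at most $e^{K((2-q)\Lambda+4)}$ pairs of sets with $|S\cap S'|=qK$. If both are counted by $Z$, then
$$\mathbf 1_S^\top W\mathbf 1_S+\mathbf 1_{S'}^\top W\mathbf 1_{S'}\ge2aK^{3/2}.$$
The left side is a centered Gaussian with variance $4K^2(1+q^2)$. Since $a^2\le4\Lambda$, this event has probability at most
$$e^{-Ka^2/(2(1+q^2))}\le e^{-K(a^2/2-q\Lambda)}.$$
Thus $\mathbb EZ^2\le M^2e^{CK\log\Lambda}$. By the Paley–Zygmund inequality and Lemma 5, whp at least $M/2$ sets have $h(S)|_V$ within distance $CK\sqrt{\log\Lambda}$ of a vector satisfying the required inequalities.

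*Second step: sets stable within $V$.* Let $S$ be one of these sets, and let $r=\lceil\eta K\rceil$. For $T\subset V$ with $d(S,T)=r$, (2) and (3) give
$$\frac{F(T)-F(S)}{r\theta\sqrt K}\le-\kappa+C\sqrt{\frac{\log\Lambda}{\eta\Lambda}}+C\sqrt{\eta\,\frac{\Lambda+\log(e/\eta)}\Lambda}+o(1)<0.$$
So the best subset of $V$ within $r$ swaps of $S$ has no bad pair inside $V$.

A ball of radius $2r$ contains at most $e^{K(3\eta\Lambda+2)}$ sets. Greedy selection therefore gives a family $\mathcal S$ of at least $e^{K\Lambda(1/2-2\kappa)}$ sets that have no bad pair inside $V$ and are at pairwise distance at least $\eta K$.

For small $\gamma$, we have $\binom nK\Phi(1)^{n-2K}\to0$. So whp every $K$-set $T\subset V$ has a vertex $j\in V\setminus T$ with $h_j(T)\ge\sqrt K$. By (4), each $T\in\mathcal S$ then has $\min_{i\in T}h_i\ge\sqrt K-3\log n$. On $\mathcal G$, such a $T$ is stable in the whole graph provided that
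$$\sum_{i\in T}W_{ji}\le0\quad\text{for every }j\in C^*. \tag{7}$$

*Third step: the planted vertices.* The $K$ constraints in (7) are independent of each other and of $\mathcal S$. We impose them one at a time, as in Talagrand's treatment of the perceptron [T].

For any $k$ members of $\mathcal S$, the sums in a given constraint have pairwise correlations at most $1-\eta$. By Slepian's inequality, the probability that all $k$ members violate it is at most
$$\mathbb P\big[\sqrt{1-\eta}\,z_0+\sqrt\eta\,z_i>0\text{ for all }i\le k\big]\le Q(\sqrt{\eta\log k})+\Phi(\sqrt{\log k})^k\le Ck^{-\eta/2}.$$

If at most a $1/(2k)$ fraction of the current family survives, then a uniformly random $k$-subfamily has no survivor with probability at least $1/2$. Let $Y$ be the decrease in the logarithm of the family size at one step. As long as the family has at least $e^K$ members, it follows that
$$\mathbb P[Y\ge y\mid\text{past}]\le Ce^{-\eta y/2}\qquad(0\le y\le\log^2n).$$

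Stop the process if the family falls below $e^K$ members. Whp no step before stopping loses more than $\log^2n$. Azuma's inequality, applied to the truncated losses, bounds their sum by $CK/\eta$ whp. For small $\gamma$ this is less than $\kappa K\Lambda$, so the process never stops.

Hence at least $e^{K\Lambda(1/2-3\kappa)}$ sets in $\mathcal S$ satisfy (7). Since $\log\binom nK\le K(\Lambda+1)$, taking $\kappa$ small completes the proof. ∎
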